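# Speed Drift in Asynchronous Primal-Dual Resource Allocation: Exact Criteria under Bounded Gaps and Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asynchronous stochastic primal-dual algorithm of Li, Yemini and Wai is known to converge when the workers and the server update equally often in every time window. We determine how far this assumption can be relaxed. We consider smooth, strongly convex-concave regularized problems with compact feasible sets and bounded stochastic gradients, and deterministic schedules with bounded update gaps and delays. The deciding quantity is the *drift* of the agents' relative speeds, measured in step-size time.

For step sizes $\gamma_k\propto k^{-\alpha}$ with $0<\alpha<1$, the mean-square error is $O(\gamma_k)$ on every instance if and only if the drift vanishes in uniform mean. For $\gamma_k=c_0/(k+c_1)$, the iterates converge almost surely on every instance if and only if it vanishes in Cesàro mean. Constant unequal speeds are therefore harmless. In contrast, every schedule with positive mean drift, however small, fails almost surely on a positive-measure family of quadratic problems with two free variables and sufficiently small curvature.

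**Keywords:** Distributed resource allocation, asynchronous primal-dual algorithm, lower bounds, parametric resonance.

## I. Introduction

We study a system in which $n$ workers and a server solve

$$\min_{\theta_i\in\mathcal C_i}\ \sum_{i=1}^n f_i(\theta_i)\quad\text{subject to}\quad g(\bar\theta)\le 0,\qquad \bar\theta=\frac1n\sum_{i=1}^n\theta_i,\tag{1}$$

where $f_i(\theta)=\mathbb E\,\ell_i(\theta;Z_i)$ is the cost of worker $i$ and $g:\mathbb R^d\to\mathbb R^m$ describes the shared resources. Li, Yemini and Wai [1] proposed the Asyn-PD algorithm for the regularized Lagrangian of (1), which goes back to [2]. No agent waits for another, and the mean-square error is $O(1/k)$ after $k$ iterations.

Their Assumption A6 requires each worker, and the server, to update exactly $p$ times in every window of $B$ iterations. Comparing consecutive windows shows that such a schedule is periodic and gives all agents the same speed. It thus excludes the stragglers that motivate the algorithm. This leads to the question:

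> *On exactly which schedules does Asyn-PD keep its guarantee?*

Sufficient conditions are known. In asynchronous stochastic approximation, one either arranges for all components to follow asymptotically the same clock [3], [4], or assumes stability of a differential inclusion that allows all relative speeds [5]. Some failures are also known. Hendrickson and Hale [6] give a counterexample based on disagreement about the dual variable. Wang et al. [7] give a three-player game that is destabilized by constant unequal rates, and they handle all bounded-gap schedules under a dominance condition on the game.

The mechanism behind our lower bound is parametric resonance. Banman et al. [8] found it in momentum methods under covariate shift. The closest work is by Baelde [9], who finds it in a linearized, constant-step primal-dual loop whose two updates see differently modulated constraint sensitivities. These works analyze particular classes of modulations. A necessary condition needs more, since the schedule is arbitrary and one fixed instance must resonate with it.

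Our contributions, under the assumptions of Section III, are as follows.

- The guarantee of [1] extends to every schedule whose drift vanishes in uniform mean (Theorem 1). The speeds need not be equal, periodic or convergent.
- Every other schedule loses the rate on some quadratic instance. If the Cesàro mean of the drift is positive, convergence itself fails, almost surely and from every initial point (Theorem 2).

Together these give the two equivalences in the abstract. To our knowledge, they are the first necessary and sufficient conditions on the schedule for this algorithm.

The lower bound borrows a principle from spectral theory: a nonconstant medium must be unstable at some frequencies. This principle appears in Borg's theorem [10], in Kotani theory [11], and in the Szegő theorem for strings of Bessonov and Denisov [12]. Our Lemma 2 is a relative of these results that is confined to bounded frequencies. We transfer it to the delayed discrete recursion by subharmonicity, a device in the spirit of Herman [13].

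**Notations.** Norms are Euclidean or operator norms, $\mathcal P$ denotes projection, and $\mathrm i$ is the imaginary unit. An unnumbered constant $C$ may change from line to line. It may depend on the instance, the step sizes and the bounds in A2, but never on a time index.

## II. Problem Statement and Algorithm

### A. The Asyn-PD Algorithm

Let $w^\star=(\theta^\star,\lambda^\star)$ be the saddle point, over $\prod_i\mathcal C_i\times\Lambda$, of

$$\mathcal L(\theta,\lambda)=\sum_i f_i(\theta_i)+\lambda^\top g(\bar\theta)-\frac\upsilon2\|\lambda\|^2 .$$

We call the server agent $0$, and write $w_0=\lambda$, $\mathcal C_0=\Lambda$, and $w_i=\theta_i$ for $i\ge1$. The server's buffer holds $\bar b^k=\frac1n\sum_i\theta_i^{k-\tau_i^k}$. From a feasible point $w^0$, which also serves for negative indices, Asyn-PD iterates

$$w_i^{k+1}=\mathcal P_{\mathcal C_i}\big[w_i^k-\gamma_k a_i^kG_i^k\big],\qquad i=0,\dots,n,\tag{2}$$

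where

$$G_0^k=\upsilon\lambda^k-g(\bar b^k),\qquad G_i^k=\nabla\ell_i(\theta_i^k;Z_i^k)+\tfrac1n\,\mathrm Jg(\bar b^{k-\tau_s^k})\,\lambda^{k-\tau_s^k}\quad(i\ge1).$$

In [1], $a_i^k$ is the indicator that agent $i$ updates at iteration $k$. We allow any gain $a_i^k\in[0,1]$. The gains and the delays form the *schedule*. The error is $\Delta^k=\|w^k-w^\star\|^2$.

### B. The Drift of a Schedule

Let $t_k=\sum_{l<k}\gamma_l$, and set $a_i(t)=a_i^k$ on $[t_k,t_{k+1})$. During an interval $I$, the clock of agent $i$ advances by $U_i(I)=\int_Ia_i(t)\,dt$. For integers $j\ge0$, define

$$\delta_{i,j}=\sup_{I,J\subset[j,j+2]}\big|U_i(I)U_0(J)-U_i(J)U_0(I)\big|,\qquad \delta_j=\max_{1\le i\le n}\delta_{i,j}\le4,$$

where $I$ and $J$ range over intervals. The drift $\delta_j$ measures how far the clocks are from being proportional on $[j,j+2]$. Its Cesàro mean and uniform mean are

$$\overline D=\limsup_{T\to\infty}\frac1T\sum_{l=0}^{T-1}\delta_l,\qquad D^*=\inf_{T\ge1}\ \limsup_{j\to\infty}\frac1T\sum_{l=j}^{j+T-1}\delta_l .$$

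We have $\overline D\le D^*$. Both depend only on the gains and the step sizes.

## III. Convergence Analysis

The first assumption describes the problem class of [1]. The second keeps its bounded delays and replaces its A6 by an inequality.

**A1 (Instance).** The sets $\mathcal C_i$ and $\Lambda\subset\mathbb R_+^m$ are nonempty, compact and convex. Each $f_i$ is $\mu$-strongly convex, and $\upsilon\ge\mu>0$. Each component of $g$ is convex. All these functions have Lipschitz gradients on the convex hull of the primal sets. The samples are independent, and the sample gradients are unbiased and uniformly bounded.

**A2 (Schedule).** The schedule is deterministic, and all delays are at most $\bar\tau$. For some $p\ge1$ and $B$, we have $\sum_{l=k}^{k+B-1}a_i^l\ge p$ for all $i$ and $k$. We put $\beta=p/(2B)$.

**A3 (Step sizes).** The $\gamma_k$ are positive and nonincreasing, tend to zero, and satisfy
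$$\kappa:=\limsup_k\,(1/\gamma_{k+1}-1/\gamma_k)<\infty .$$

The *harmonic* steps $c_0/(k+c_1)$ have $\kappa=1/c_0$. Steps of the form $k^{-\alpha}$ with $0<\alpha<1$, or $(\log k)/k$, have $\kappa=0$.

**Theorem 1 (Sufficiency).** *Assume A1–A3.*

*(a) If $D^*=0$ and $\kappa<p\mu/B$, then $\mathbb E\Delta^k=O(\gamma_k)$.*

*(b) If the steps are harmonic and $\overline D=0$, then $\Delta^k\to0$ almost surely, and $\mathbb E\Delta^k\le k^{-\min\{1,\,c_0p\mu/B\}+o(1)}$.*

Up to a factor of two, $\kappa<p\mu/B$ is the asymptotic form of the step-size condition in [1].

For the converse, take a worker $i$ and numbers $\nu,z>0$. The instance $\mathsf P(i,\nu,z)$ has $d=m=1$, $\upsilon=\nu$, and

$$\mathcal C_i=[-1,1],\qquad \mathcal C_{i'}=\{0\}\ \text{ for other workers } i',\qquad\Lambda=[0,2],$$

$$g(\bar\theta)=nz\bar\theta+\nu,\qquad \ell(\theta;Z)=\tfrac\nu2\theta^2-z\theta+Z\theta .$$

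All workers use the loss $\ell$, and $Z$ is uniform on $[-1,1]$. This instance satisfies A1 with $\mu=\nu$. Its saddle point is $\theta^\star=0$, $\lambda^\star=1$.

**Theorem 2 (Necessity).** *For every $\epsilon>0$ there is $\nu_0>0$, depending only on $\epsilon$ and $\beta$, such that the following hold under A2 and A3 for every $\nu\in(0,\nu_0]$.*

*(a) If $D^*>n\epsilon$, there are a worker $i$ and a set of $z>0$ of positive Lebesgue measure such that, on $\mathsf P(i,\nu,z)$ and from every initial point,*
$$\limsup_k\ \mathbb E\Delta^k/\gamma_k=\infty .$$

*(b) If $\overline D>n\epsilon$, there are a worker $i$ and a set of $z>0$ of positive Lebesgue measure such that, on $\mathsf P(i,\nu,z)$ and from every initial point,*
$$\mathbb P\big(\Delta^k>1/4\ \text{infinitely often}\big)=1 .$$

The two theorems give the exact criteria.

**Corollary.** *Fix a schedule and step sizes satisfying A2 and A3.*

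*(i) Let $\kappa=0$. Then $\mathbb E\Delta^k=O(\gamma_k)$ on every instance satisfying A1 if and only if $D^*=0$.*

*(ii) Let the steps be harmonic. Then $\Delta^k\to0$ almost surely on every instance satisfying A1 if and only if $\overline D=0$.*

The step sizes are fixed before the instance is chosen. The failure is nevertheless not caused by violating $\kappa<p\mu/B$. That condition is automatic when $\kappa=0$, and Example 3 shows failure with harmonic steps that satisfy it.

### A. Proof Outline

Let $k_j=\min\{k:t_k\ge j\}$ and $\eta_j=\gamma_{k_j}$. We call $\mathcal K_j=\{k_j,\dots,k_{j+1}-1\}$ the $j$th *epoch*. We use three elementary facts.

First, for $\kappa'>\kappa$, A3 gives $\gamma_k/\gamma_{k+1}\le e^{\kappa'\gamma_k}$ for large $k$. Hence $t_k\to\infty$ and

$$\gamma_l\le Ce^{\kappa'(t_k-t_l)}\gamma_k\qquad(l\le k).\tag{3}$$

Second, split the iterations inside an interval into groups of $B$. By A2 and monotonicity, $\sum\gamma_ka_i^k$ over one group is at least $p/B$ times $\sum\gamma_k$ over the next. Therefore

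$$\beta\le U_i(I)\le1\quad\text{for every agent and every sufficiently late unit interval } I.\tag{4}$$

Third, $\|w^{k+1}-w^k\|\le C\gamma_k$. It follows that:

**(S)** If $\Delta^k>\epsilon$ at a late iteration, then $\Delta$ stays above $\epsilon/2$ for a further step-size time of at least some constant $c(\epsilon)\in(0,1/2]$.

Sufficiency rests on a Lyapunov function whose weights follow the current speeds:

$$\mathcal V_j=\sum_{i=0}^n\frac{U_0([j,j+1])}{U_i([j,j+1])}\ \mathbb E\|w_i^{k_j}-w_i^\star\|^2 .$$

**Lemma 1 (Descent over an epoch).** *Under A1–A3, for all large $j$,*
$$\mathcal V_{j+1}\le\exp\big(-2\beta\mu+C\delta_j^{1/3}+C\eta_j^{1/2}\big)\,\mathcal V_j+C\eta_j,$$
*and $\mathbb E\Delta^k\le C(\mathcal V_j+\eta_j)$ for $k\in\mathcal K_j$.*

**Proof of Theorem 1.** (a) Choose $\kappa'>\kappa$ and $\epsilon>0$ with $\kappa'+\epsilon<2\beta\mu$. For every $s>0$ we have $\delta^{1/3}\le s+\delta/s^2$. Since $D^*=0$ and $\eta_l\to0$, it follows that
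$$\sum_{l=j}^{J-1}C(\delta_l^{1/3}+\eta_l^{1/2})\le\epsilon(J-j)+C_\epsilon\qquad(j\le J).$$
Unrolling Lemma 1 and using (3) gives
$$\mathcal V_J\le C\sum_{j\le J}e^{-(2\beta\mu-\epsilon)(J-j)}\eta_j\le C\eta_J .$$
The last claim of Lemma 1 and (3) now give $\mathbb E\Delta^k=O(\gamma_k)$.

(b) Here $t_k=c_0\log k+O(1)$ and $\eta_j\le Ce^{-j/c_0}$. Also $\sum_{l<J}(\delta_l^{1/3}+\eta_l^{1/2})=o(J)$. Unrolling gives
$$\mathcal V_J\le\exp\big(-\min\{2\beta\mu,1/c_0\}J+o(J)\big),$$
which is the stated rate. Hence $\sum_k\gamma_k\Delta^k<\infty$ almost surely, and (S) implies $\Delta^k\to0$. ∎

For necessity, fix a worker $i$ and write $a=a_i$, $b=a_0$, $x=\theta_i$ and $y=\lambda-1$. While the projections are inactive, Asyn-PD on $\mathsf P(i,\nu,z)$ reads

$$\begin{aligned}x^{k+1}&=x^k-\gamma_ka^k\big(\nu x^k+z\,y^{k-\tau_s^k}+Z^k\big),\\ y^{k+1}&=y^k-\gamma_kb^k\big(\nu y^k-z\,x^{k-\tau_i^k}\big).\end{aligned}\tag{5}$$

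Its undamped, noise-free continuous counterpart is

$$\dot x=-z\,a(t)\,y,\qquad\dot y=z\,b(t)\,x.\tag{6}$$

Let $M_I(z)$ be the transfer matrix of (6) across $I$, for complex $z$. The next lemma shows that drift forces growth at bounded real values of $z$.

**Lemma 2 (Drift forces growth).** *Let $I=[s,s+H]$, with integers $s$ and $H\ge2$, and let (4) hold on $I$. There is a function $h_I$, harmonic near the closed upper half-plane, such that on that half-plane*
$$1\le e^{h_I(z)}\le\|M_I(z)\|\le2e^{h_I(z)},\qquad h_I(z)\le H|z| .$$
*Moreover, with $C_1$ depending only on $\beta$, for every $R\ge1$,*
$$\sum_{l=s}^{s+H-1}\delta_{i,l}^3\le C_1\Big(1+\int_{-R}^Rh_I(z)\,dz+\frac H{R^2}\Big).\tag{7}$$

We next pass to the actual recursion. Let $X_z(l,k)$ be the value at index $k$ of the noise-free solution of (5) that is zero up to index $l$ and equals $(1,0)$ at index $l+1$. The amplification of the noise injected during epoch $j$ is

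$$Q_{j,k}(z)=\sum_{l\in\mathcal K_j}(\gamma_la^l)^2\,\|X_z(l,k)\|^2 .$$

**Lemma 3 (Resonance).** *Assume A2 and A3, and let $\epsilon>0$. There are $\nu_0,c,R>0$ and an integer $H$, depending only on $\epsilon$ and $\beta$, with the following property. Let $0<\nu\le\nu_0$, let $j$ and $N$ exceed thresholds that are independent of each other, and suppose that*
$$\sum_{l=j+1}^{j+NH}\delta_{i,l}\ge\epsilon NH.\tag{8}$$
*Put $k'=k_{j+1+NH}$. Then $Q_{j,k'}(z)\ge\eta_je^{cN}$ on a set of $z\in(0,R]$ of measure at least $c$.*

**Lemma 4 (Small-ball bound).** *Run Asyn-PD on $\mathsf P(i,\nu,z)$ under A2 and A3. Let $j$ be large and $k'\ge k_{j+1}$. Let $\mathcal S$ be the event that $\Delta^k\le1/4$ for all $k_j\le k\le k'$. Then, for every $r>0$,*
$$\mathbb P\big(\mathcal S,\ \Delta^{k'}\le r^2\big)\le5r\big/\sqrt{Q_{j,k'}(z)} .$$

**Proof of Theorem 2.** Take the constants of Lemma 3 and fix $\nu\le\nu_0$. Suppose that infinitely many pairs $(j,N)$, with $j,N\to\infty$, satisfy
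$$\sum_{l=j+1}^{j+NH}\delta_l\ge n\epsilon NH.\tag{9}$$
Then a single worker $i$ satisfies (8) for infinitely many of them. For each such pair, Lemma 3 supplies a subset of $(0,R]$ of measure at least $c$. By the reverse Fatou lemma, the points lying in infinitely many of these subsets form a set of measure at least $c$. Fix such a point $z$. Along a subsequence of pairs, we then have $Q_{j,k'}(z)\ge\eta_je^{cN}$. The choice of $z$ does not involve the initial point.

(a) Since $D^*>n\epsilon$, for each $N$ there are arbitrarily large $j$ satisfying (9). Choose them so that $N\eta_j\to0$, and take $i$ and $z$ as above.

Suppose that $\mathbb E\Delta^k\le C_0\gamma_k$ for all $k$. By (S) and Markov's inequality,
$$\mathbb P(\mathcal S^c)\le C\sum_{k_j\le k<k_{j+NH+2}}\gamma_k\,\mathbb E\Delta^k\le C\,C_0(NH+3)\eta_j\to0 .$$
Take $r^2=4C_0\eta_j$. Markov's inequality and Lemma 4 give
$$1\le\mathbb P(\mathcal S^c)+\mathbb P(\Delta^{k'}>r^2)+\mathbb P(\mathcal S,\Delta^{k'}\le r^2)\le o(1)+\tfrac14+10\sqrt{C_0}\,e^{-cN/2}.$$
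This is false for large $N$.

(b) Since $\overline D>n\epsilon$ and the drift is bounded, for each $j$ there are arbitrarily large $N$ satisfying (9). Choose them so that $\eta_je^{cN}\ge j$, and take $i$ and $z$ as above. Lemma 4 with $r=1/2$ gives, for infinitely many $j$,
$$\mathbb P\big(\Delta^k\le1/4\text{ for all }k\ge k_j\big)\le\frac{5}{2\sqrt j}.$$
These events increase with $j$, so each has probability zero. ∎

The four lemmas are proved in the appendices.

## IV. Examples

Throughout, A2 and A3 are assumed.

**Example 1 (Stragglers).** Suppose that $\sum_{l<k}a_i^l=r_ik+o(1/\gamma_k)$ for each agent. Summation by parts and (3) give $U_i(I)=r_i|I|+o(1)$, uniformly in $I\subset[j,j+2]$. Hence $\delta_j\to0$ and Theorem 1 applies.

This covers every periodic schedule, with arbitrary unequal speeds. For harmonic steps, it covers every schedule with limiting update frequencies.

**Example 2 (Slowly changing speeds).** Let $n=2$ and $0<\sigma\le1/6$, and put $\rho(t)=\frac12+\sigma\sin\psi(t)$. The server updates at every iteration. Worker 1 updates at iteration $k$ when $\lfloor\sum_{l\le k}\rho(t_l)\rfloor$ increases, and worker 2 updates otherwise. Then A2 holds with $p=1$ and $B=3$. If $\psi$ is eventually Lipschitz, summation by parts gives $U_1(I)=\int_I\rho+o(1)$ uniformly in $I\subset[j,j+2]$.

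For $\psi(t)=\sqrt t$ we get $\delta_j\to0$. With harmonic steps and $c_0\mu>3$, the rate is therefore $O(1/k)$, although the workers' update frequencies have no limit.

**Example 3 (An arbitrarily small fluctuation).** In the same construction, take $\psi(t)=\pi t$. Comparing $[j,j+1]$ with $[j+1,j+2]$ gives $\overline D\ge4\sigma/\pi>\sigma$. By Theorem 2(b), Asyn-PD fails almost surely on some instance, however small $\sigma$ is. This holds even with zero delays.

The modulus $\nu_0$ depends only on $\sigma$ here. Thus, for every harmonic rule with $c_0>3/\nu_0$, the corresponding schedule defeats an instance that satisfies $\kappa<p\mu/B$.

**Example 4 (A repair).** Suppose that every agent updates at least once in each $B$ iterations and knows the global index. Let it use the gain $(k-k^-)/B$ at an update, where $k^-$ is the index of its previous update. Then A2 holds with window $2B$, and $\sum_{l<k}a_i^l=k/B+O(1)$. By Example 1, the drift vanishes whatever the update times are. Rescaling steps to offset speeds is a known idea; see [14] for asynchronous SGD.

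## V. Conclusions

Under bounded gaps and delays, equal update counts are unnecessary for Asyn-PD. What matters is whether the relative speeds keep changing on the scale of $1/\gamma_k$ iterations. Vanishing uniform mean drift characterizes the rate $O(\gamma_k)$ on all instances when $\kappa=0$. Vanishing Cesàro mean drift characterizes almost sure convergence on all instances for harmonic steps. We have not characterized the schedules that work when $c_0$ may be tuned to both the instance and the schedule.

## Appendix A. Proof of Lemma 1

Let $\Phi_0=-\nabla_\lambda\mathcal L$ and $\Phi_i=\nabla_{\theta_i}\mathcal L$. By A1, $\Phi$ is $\mu$-strongly monotone and $L$-Lipschitz for some $L$. Put $\Psi(w)=\Phi(w)-\Phi(w^\star)$ and

$$E_k=\mathbb E\Delta^k,\qquad q_i^k=\mathbb E\langle\Psi_i(w^k),w_i^k-w_i^\star\rangle,\qquad\phi_i^k=\mathbb E\langle\Phi_i(w^\star),w_i^k-w_i^\star\rangle .$$

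Then $\sum_iq_i^k\ge\mu E_k$ and $\sum_i|q_i^k|\le LE_k$. The saddle-point conditions give $\phi_i^k\ge0$. Write $\phi^k=\sum_i\phi_i^k$ and $Y=E_{k_j}+\eta_j$.

By the delay bound and (3), the conditional mean of $G_i^k$ is within $C\gamma_k$ of $\Phi_i(w^k)$. Projections are nonexpansive. So, for any $u\in\mathcal C_i$ determined by the samples before iteration $k$,

$$\mathbb E\|w_i^{k+1}-u\|^2\le\mathbb E\|w_i^k-u\|^2-2\gamma_ka_i^k\,\mathbb E\langle\Phi_i(w^k),w_i^k-u\rangle+C\gamma_k^2.\tag{10}$$

**Step 1: A priori bounds.** Taking $u=w_i^\star$ and summing over $i$ gives
$$E_{k+1}+2\gamma_k\sum_ia_i^k\phi_i^k\le(1+2L\gamma_k)E_k+C\gamma_k^2 .$$
Thus $E_k\le CY$ for $k_j\le k\le k_{j+2}$, which proves the lemma's last claim. Summing over $k$ also gives
$$\sum_{k_j\le k<k_{j+2}}\gamma_k\sum_ia_i^k\phi_i^k\le CY .$$
Since $|\phi_i^{k+1}-\phi_i^k|\le C\gamma_k$, A2 implies $\phi_i^k\le\sum_{l=k}^{k+B-1}a_i^l\phi_i^l+C\gamma_k$. Therefore

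$$\sum_{k\in\mathcal K_j}\gamma_k\phi^k\le CY.\tag{11}$$

**Step 2: Regularity.** Let $l\le k$ lie in $\mathcal K_j$. For $l\le s<k$,
$$-\mathbb E\langle\Phi_i(w^s),w_i^s-w_i^l\rangle=\phi_i^l-\phi_i^s-\mathbb E\langle\Psi_i(w^s),w_i^s-w_i^l\rangle\le\phi_i^l+CY .$$
Summing (10) with $u=w_i^l$ gives $\mathbb E\|w^k-w^l\|^2\le C(t_k-t_l)(\phi^l+Y)$. By Cauchy–Schwarz,

$$|q_i^k-q_i^l|\le C\sqrt{Y\,\mathbb E\|w^k-w^l\|^2}\le C\sqrt{t_k-t_l}\,(\phi^l+Y).\tag{12}$$

**Step 3: Weighted descent.** Put
$$\alpha_i=U_i([j,j+1]),\qquad V^k=\sum_i\alpha_i^{-1}\mathbb E\|w_i^k-w_i^\star\|^2,\qquad\zeta_i^k=\frac{a_i^k}{\alpha_i}-\frac{a_0^k}{\alpha_0}.$$
By (4), $\beta V^k\le E_k\le V^k$. Hence (10) gives
$$V^{k+1}\le\Big(1-2\beta\mu\,\gamma_k\frac{a_0^k}{\alpha_0}\Big)V^k-2\gamma_k\sum_i\zeta_i^kq_i^k+C\gamma_k^2 .$$
For large $j$, the bracketed factors lie in $[0,1]$. Let $\Pi_k$ be their product over the indices of $\mathcal K_j$ after $k$. Since $\sum_{\mathcal K_j}\gamma_ka_0^k=\alpha_0+O(\eta_j)$, unrolling gives

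$$V^{k_{j+1}}\le e^{-2\beta\mu+C\eta_j}V^{k_j}+2\sum_i\Big|\sum_{k\in\mathcal K_j}\gamma_k\zeta_i^k\,\Pi_kq_i^k\Big|+C\eta_j.\tag{13}$$

As $|\Pi_k-\Pi_l|\le C(t_k-t_l)$, the bound (12) also holds with $\Pi_kq_i^k$ in place of $q_i^k$.

**Step 4: Averaging.** By the definition of drift, $|\sum\gamma_k\zeta_i^k|\le\delta_j/\beta^2$ over any consecutive indices in $\mathcal K_j$. Put $\rho=\delta_j^{2/3}+\eta_j$. Cut $\mathcal K_j$ into consecutive pieces of total step size between $\rho$ and $2\rho$, allowing the last piece to be shorter. There are at most $C/\rho$ pieces.

The first piece contributes at most $C\rho Y$ to the inner sum in (13). For each later piece, let $l$ minimize $\phi^l$ over the preceding piece, and replace $\Pi_kq_i^k$ by $\Pi_lq_i^l$. By (12), the piece contributes at most
$$C\delta_jY+C\rho^{3/2}(\phi^l+Y).$$
By (11), the numbers $\rho\phi^l$ sum to at most $CY$. The inner sum is therefore bounded by
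$$C(\delta_j/\rho+\sqrt\rho)\,Y\le C(\delta_j^{1/3}+\eta_j^{1/2})\,Y .$$

Finally, $\mathcal V_j=\alpha_0V^{k_j}$ and $Y\le C\mathcal V_j+\eta_j$. The weights in $\mathcal V_j$ are at least $\beta$, and they differ from those in $\mathcal V_{j+1}$ by at most $\delta_j/\beta^2$. Thus $\mathcal V_{j+1}\le(1+\delta_j/\beta^3)\,\alpha_0V^{k_{j+1}}$. Substituting (13) proves the lemma. ∎

## Appendix B. Proof of Lemma 2

All constants in this appendix depend only on $\beta$.

**Step 1: The harmonic function.** Use the unitary coordinates $\xi_\pm=(x\mp\mathrm iy)/\sqrt2$, and let $A(z)$ represent $M_I(z)$ in them. Its entries are entire, and $\det A=1$. Along (6), for $\operatorname{Im}z\ge0$,
$$\frac d{dt}\big(|\xi_+|^2-|\xi_-|^2\big)=2\operatorname{Im}z\,\big(a|y|^2+b|x|^2\big)\ge0 .$$
Apply this to the initial vectors $(1,0)$ and $(-A_{12},A_{11})$, whose images are $(A_{11},A_{21})$ and $(0,1)$. We obtain
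$$|A_{11}|^2\ge1+|A_{21}|^2,\qquad|A_{11}|^2\ge1+|A_{12}|^2 .$$
Also $|A_{11}A_{22}|\le1+|A_{12}A_{21}|\le|A_{11}|^2$. So $A_{11}$ dominates every entry and has modulus at least one.

Set $h=h_I=\log|A_{11}|$. The first assertions follow, since $\|M_I(z)\|\le e^{H|z|}$ by Gronwall's inequality.

**Step 2: An identity at two imaginary points.** For $z=\mathrm i\omega$, replacing $y$ by $\mathrm iy$ turns (6) into the positive system

$$\dot x=\omega ay,\qquad\dot y=\omega bx.\tag{14}$$

For $\omega\in\{1,3\}$, let $(x_\omega,y_\omega)$ solve (14) from $(1,1)$ at time $s$, and put $r_\omega=y_\omega/x_\omega$.

Both coordinates are nondecreasing. By (4), after any unit of time both lie between $\beta$ and $e^3$ times their previous maximum. During the first unit, both lie in $[1,e^3]$. Hence $1/C\le r_\omega\le C$ on $I$.

At the final time, $A_{11}(\mathrm i\omega)=(x_\omega+y_\omega)/2$. So $\log x_\omega$ and $\log y_\omega$ both equal $h(\mathrm i\omega)+O(1)$ there.

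Differentiation gives
$$\frac d{dt}\log(x_\omega y_\omega)=\omega\Big(ar_\omega+\frac b{r_\omega}\Big),\qquad\frac d{dt}\log(x_1y_3+x_3y_1)=\frac{4(ar_1r_3+b)}{r_1+r_3}.$$
With $v=r_1-r_3$, these combine to
$$\frac d{dt}\Big[\log(x_1y_1)+\tfrac13\log(x_3y_3)-\log(x_1y_3+x_3y_1)\Big]=\Big(a+\frac b{r_1r_3}\Big)\frac{v^2}{r_1+r_3}.$$
Integrating over $I$, we get

$$\int_I(a+b)v^2\,dt\le C\Big(1+h(\mathrm i)-\tfrac13h(3\mathrm i)\Big).\tag{15}$$

**Step 3: The left side controls the drift.** Fix $[l,l+2]\subset I$, and let $v_*$ be the maximum of $|v|$ on it. We have $\dot r_\omega=\omega(b-ar_\omega^2)$, so $|\dot v|\le C(a+b)$. Since $\int_l^{l+2}(a+b)\ge4\beta$ and $v$ is bounded,
$$v_*^3\le\min|v|^3+3\int_l^{l+2}v^2|\dot v|\le C\int_l^{l+2}(a+b)v^2 .$$
Next,
$$\frac d{dt}(2r_1+v)=-3a(r_1+r_3)v,$$
so $r_1$ varies by at most $Cv_*$ on $[l,l+2]$. Integrating $\dot r_1=b-ar_1^2$ over any subinterval $J$ now gives
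$$U_0(J)=r_1(l)^2\,U_i(J)+O(v_*).$$
Thus $\delta_{i,l}\le Cv_*$. Sum over $l$, bounding the last term $\delta_{i,s+H-1}^3$ by $64$. The left side of (7) is then at most $C(1+\int_I(a+b)v^2)$.

**Step 4: Return to real $z$.** A nonnegative harmonic function on the upper half-plane that is continuous up to the real axis has the Poisson representation [15, Ch. VI]
$$h(\mathrm i\omega)=\sigma\omega+\frac\omega\pi\int_{\mathbb R}\frac{h(z)}{z^2+\omega^2}\,dz$$
for some $\sigma\ge0$. The linear term cancels in the combination we need:
$$h(\mathrm i)-\tfrac13h(3\mathrm i)=\frac8\pi\int_{\mathbb R}\frac{h(z)\,dz}{(z^2+1)(z^2+9)}\le\frac8\pi\Big(\int_{-R}^Rh+\frac H{R^2}\Big).$$
The last inequality uses $0\le h(z)\le H|z|$. Together with (15) and Step 3, this proves (7). ∎

## Appendix C. Proof of Lemma 3

Choose $R\ge1$ with $C_1/R^2\le\epsilon^3/2$. Put $b_0=\beta^2/(2e^2)$. Consider the upper half-disc of radius $2R$. Seen from $\mathrm i$, its harmonic measure has density
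$$\frac1\pi\Big(\frac1{1+z^2}-\frac{4R^2}{16R^4+z^2}\Big)$$
on the diameter. Let $\chi>0$ be the minimum of this density on $[-R,R]$. Choose an integer $H\ge2$ with

$$\frac{\epsilon^3H}{2C_1}-1-\frac{\log(8/b_0)}\chi\ge2.\tag{16}$$

Divide $[j+1,j+1+NH]$ into $N$ blocks of length $H$, and let $h$ be the sum of their functions $h_I$. By (8), Jensen's inequality and (7),

$$\int_{-R}^Rh\ge N\Big(\frac{\epsilon^3H}{2C_1}-1\Big).\tag{17}$$

We transfer this bound to $u(z)=\frac12\log\big(Q_{j,k'}(z)/\eta_j\big)$. This function is subharmonic, because it is the logarithm of the norm of a vector of polynomials. Below, $C$ is independent of $j$, $N$ and $\nu\le1$.

**Step 1: One block.** Let $X^k$ be a noise-free solution of (5) with $|z|\le2R$. Write $[X]_k=\max_{k-\bar\tau\le l\le k}\|X^l\|$. Since $\|X^{k+1}-X^k\|\le\gamma_k(1+4R)[X]_k$,

$$[X]_k\le e^{(1+4R)(t_k-t_l)}[X]_l\qquad(k\ge l).\tag{18}$$

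On a block $I=[s,s+H]$, the linear interpolant of $X$ solves (6) up to a residual. Relative to $[X]_{k_s}$, the residual has the following sizes:

- The damping contributes $O(\nu)$, with a constant depending only on $R$ and $H$.
- After the first $\bar\tau$ iterations, the delays and the interpolation contribute $O(\eta_j)$.
- During the first $\bar\tau$ iterations, the residual is $O(1)$, and these iterations last time $O(\eta_j)$.

Also, $t_{k_s}$ and $t_{k_{s+H}}$ are within $O(\eta_j)$ of the block's endpoints. Variation of constants gives

$$\|X^k-M_I(z)X^{k_s}\|\le(C_2\nu+C\eta_j)[X]_{k_s}\qquad(k_{s+H}-\bar\tau\le k\le k_{s+H}),\tag{19}$$

where $C_2$ depends only on $R$ and $H$. Set $\nu_0=\min\{1,b_0/(4C_2)\}$. Take $j$ so large that the factor in (19) is at most $b_0/2$.

**Step 2: An upper bound on the half-disc.** By (19) and Lemma 2, $[X]_{k_{s+H}}\le4e^{h_I(z)}[X]_{k_s}$. By (18), an impulse in epoch $j$ satisfies $[X]_{k_{j+1}}\le C$. Moreover,

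$$\eta_j/C\le\sum_{l\in\mathcal K_j}(\gamma_la^l)^2\le C\eta_j.\tag{20}$$

The lower bound here follows from Cauchy–Schwarz, (4) and $|\mathcal K_j|\le C/\eta_j$. Multiplying over the blocks, we obtain on the closed half-disc

$$u(z)\le h(z)+N\log4+C.\tag{21}$$

**Step 3: A lower bound at $z=\mathrm i$.** After replacing $y$ by $\mathrm iy$, the noise-free recursion (5) has nonnegative coefficients for large $j$. Let $P$ be the transfer matrix of (14) across a block, with $\omega=1$. Then $\|P\|=\|M_I(\mathrm i)\|$.

Across a unit interval, every entry of the transfer matrix lies in $[\beta,e]$. Factor off the first and last unit intervals of the block, and let $\Sigma$ be the sum of the entries of the remaining nonnegative factor. Every entry of $P$ lies in $[\beta^2\Sigma,e^2\Sigma]$, so every entry is at least $b_0\|P\|$.

For a nonnegative solution, setting its history before $k_s$ to zero can only decrease its later coordinates. Applying (19) to this smaller solution gives
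$$\|X^{k_{s+H}}\|\ge\big(b_0\|P\|-b_0/2\big)\|X^{k_s}\|\ge\tfrac{b_0}2\,e^{h_I(\mathrm i)}\|X^{k_s}\| .$$
An impulse in epoch $j$ has first coordinate at least $\prod_{k\in\mathcal K_j}(1-\nu\gamma_k)\ge1/C$ at index $k_{j+1}$. With (20), this yields

$$u(\mathrm i)\ge h(\mathrm i)-N\log(2/b_0)-C.\tag{22}$$

**Step 4: Transfer to the real axis.** Let $F$ be the right side of (21) minus $u$. It is superharmonic near the closed half-disc and nonnegative on it. The mean-value inequality for harmonic measure and (22) give
$$\chi\int_{-R}^RF\le F(\mathrm i)\le N\log(8/b_0)+C .$$
Since $u\ge h-F$, (16) and (17) imply $\int_{-R}^Ru\ge2N-C\ge N$ for large $N$.

On the other hand, (21) gives $u\le N(RH+2)$ on $[-R,R]$ for large $N$. Hence $u\ge N/(4R)$ on a subset of $[-R,R]$ of measure at least $1/(2RH+4)$. The symmetry $(y,z)\mapsto(-y,-z)$ shows that $u$ is even. The lemma follows with $c=1/(4RH+8)$. ∎

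## Appendix D. Proof of Lemma 4

Let $\hat X^k$ equal $(x^k,y^k)$ up to index $k_j$ and follow (5) afterwards, with the same samples. For large $j$, every unprojected step has length at most $1/2$. The feasible set is $|x|,|y|\le1$. So on $\mathcal S$ the projections are inactive, and $\hat X^{k'}=(x^{k'},y^{k'})$.

By linearity,
$$\hat X^{k'}=-\sum_{l\in\mathcal K_j}\gamma_la^lZ^l\,X_z(l,k')+\Xi,$$
where $\Xi$ is independent of $(Z^l)_{l\in\mathcal K_j}$. Each $Z^l$ has variance $1/3$, so one coordinate of the sum has variance at least $Q_{j,k'}(z)/6$. We may assume this is positive, since otherwise there is nothing to prove.

That coordinate is a sum of independent uniform variables, so it has a log-concave density. A log-concave density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$ [16]. Conditioning on $\Xi$ gives
$$\mathbb P\big(\|\hat X^{k'}\|\le r\big)\le2r\sqrt{6/Q_{j,k'}(z)}\le5r\big/\sqrt{Q_{j,k'}(z)} .\qquad∎$$
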